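\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\acc}{\mathrm{acc}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{MixTrust: What an Imperfect Prior Is Worth\\ in Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge prior of unknown accuracy should help when it is right and cost nothing when it is wrong. For structural vector autoregressions with $d$ variables, $s$ edges and $T$ observations, the guarantee of Shan and Zhou for PRCD-MAP adds a term $\acc(1-\acc)d^2/T$ to an oracle risk of order $s\log d/T$. We show that this term belongs inside a logarithm. Our estimator, \textbf{MixTrust}, has total excess risk of order
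\[
\frac sT\log\Big(e+\frac{\acc(1-\acc)\,d^2}{s}\Big),
\]
and this rate is minimax. The estimator knows neither the accuracy, the sparsity nor the causal order. It needs only four moments of the shocks, and no minimum-signal, irrepresentability or active-set condition. The rate follows from an oracle inequality that holds for every fixed prior and competes with all of its monotone recalibrations. When the instantaneous edges are strong enough to be oriented, we also find the exact minimax constant: it is $2$ as the logarithm diverges, even under heavy tails. Finally, a guard keeps the optimal rate while doing no worse than any given baseline, with high probability. It lowers the safety constant from order $d^2/T$ to any prescribed power of $1/T$. The results are statistical; our estimators do not run in polynomial time.
\end{abstract}

\section{Introduction}

Experts, ontologies and language models can all suggest the edges of a causal graph, but they rarely say how often they are wrong. Shan and Zhou~\cite{SZ} address this with PRCD-MAP, which learns a trust parameter $\tau$ that modulates $\ell_1$ and ridge penalties. Suppose each entry of the prior is correct with probability $\acc$, and put $v=\acc(1-\acc)$. Their main guarantee~\cite[Cor.~4]{SZ} states that, for $T\gtrsim s\log d$, the excess risk at the learned trust satisfies
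\begin{equation}\label{eq:old}
\cE(\widehat\tau)\le\inf_\tau\cE(\tau)+\frac{Cvd^2}{T}+O_p\Big(\frac{\sqrt s\log d}{T}\Big).
\end{equation}
They bound the infimum by $O(s\log d/T)$. The last two terms are their safety constant $\varepsilon$, the possible loss relative to ignoring the prior.

This leaves open what a prior is worth. For a graph with $s\asymp d$ edges and a prior of accuracy $0.9$, the allowed loss $d^2/T$ far exceeds the no-prior risk $d\log d/T$. For a perfect prior, the bound promises no better rate than the no-prior one.

We introduce \textbf{MixTrust}, which turns the prior into a mixture over its possible calibrations and compares candidate graphs through clipped losses. Its risk is governed by
\begin{equation}\label{eq:psi}
\psi=s\log\Big(e+\frac{vd^2}{s}\Big)\;\le\;\min\Big\{s\log\Big(e+\frac{d^2}{s}\Big),\;s+vd^2\Big\}.
\end{equation}

Our contributions:
\begin{itemize}[nosep,leftmargin=*]
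\item \textbf{An oracle inequality for every prior.} The risk is controlled by the cross-entropy between the true graph and the best recalibration of the prior. Learning the calibration on $G$ groups of edges costs $O(G\log d/T)$ (Theorem~\ref{thm:oracle}).
\item \textbf{The minimax rate and its constant.} In the accuracy model of~\cite{SZ} the minimax risk has order $\psi/T$. Under an orientation condition it equals $(2+o(1))\psi/T$ as $\psi/s\to\infty$ (Theorems~\ref{thm:sharp} and~\ref{thm:lower}, Cor.~\ref{cor:minimax}).
\item \textbf{Pathwise safety.} In the same model, a guarded estimator attains the optimal rate and, with high probability, has no larger loss than an arbitrary baseline fitted on the same data (Theorem~\ref{thm:safe}).
\item \textbf{A gain over the oracle itself.} On some graphs the infimum in~\eqref{eq:old} is at least of order $s\log d/T$ for every prior, while MixTrust with an accurate prior has risk $O(s/T)$ (Prop.~\ref{prop:floor}).
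\end{itemize}

\section{Related Work}

The closest work is~\cite{SZ}, from which we take the model, the cross-entropy measure of agreement and the notion of $\varepsilon$-safety. Our proofs use none of its results. Scutari et al.~\cite{Scu} study robustness to a wrong prior DAG through the prior mass left on the true graph. Sparse autoregressions without priors are analyzed in~\cite{BM,WLT}. Equal noise variances identify a linear DAG~\cite{PB}, and least squares is minimized at the true one~\cite{LB}. Penalized likelihood for Gaussian DAGs is studied in~\cite{vdGB}. The variance gap in Lemma~\ref{lem:geom}(c) is the one used in~\cite{CDW}.

\paragraph{Side information and exact constants.}
Auxiliary information for normal means is treated in~\cite{BMS,IW}. Penalizing a model by its code length goes back to~\cite{BC,BiM}, and in Gaussian regression that theory would already lead to a rate of the form~\eqref{eq:psi}. The constant $2$ is classical for sparse normal means~\cite{DJHS}, and SLOPE attains it under Gaussian noise and design~\cite{SC}. Our lower bound adapts their single-spike constructions. What is added here is the rate for dependent, heavy-tailed data with unknown causal order, and the exact constant under a moment assumption alone.

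\paragraph{Robust and sequential estimation.}
Our first stage is a T-estimator in the sense of Birg\'e~\cite{Bir}. It uses truncated loss differences, as in~\cite{AC}, and a conditional small-ball argument, as in~\cite{Sim}. The second stage combines the Prod update~\cite{CMS} with the averaging of progressive mixtures~\cite{YB}; see~\cite{Win} for related second-order methods. The guard is a comparison of distances in the spirit of Lepski~\cite{Lep}. Unlike hold-out protection of a fixed predictor~\cite{Zhou}, it allows the baseline to use all the data.

\section{MixTrust: Prior Integration by Mixing over Calibrations}

\subsection{Problem Formulation}

We observe $x_{1-K},\dots,x_T\in\mathbb R^d$, $d\ge2$, from the stationary model
\[
x_t=W^{\star\top}z_t+\epsilon_t,\qquad z_t=(x_t;x_{t-1};\dots;x_{t-K}),\qquad W^\star=(W_0^\star;\dots;W_K^\star).
\]
The shocks have a common known variance, scaled to $1$. A parameter $V\in\mathbb R^{(K+1)d\times d}$ is \emph{acyclic} if $V_0$ is supported on a DAG. All estimators must be acyclic. The truth has at most $s\ge1$ nonzero entries, and $A^\star\subset[d]^2$ is the set of pairs joined at some lag. The prior is a matrix $P\in[0,1]^{d\times d}$, independent of the data.

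The excess risk of $V$ is
\[
\cE(V)=\E\|r_t(V)\|^2-d,\qquad r_t(V)=x_t-V^\top z_t,
\]
where the expectation is taken with $V$ held fixed. The loss is summed over coordinates, which is the scale of the rates in~\eqref{eq:old}. Shan and Zhou write their risk with the Huber loss and bound it through the squared Frobenius error. For $V$ compatible with a true causal order, $\cE(V)\asymp\|V-W^\star\|_F^2$ (Lemma~\ref{lem:geom}).

Fix $\kappa\ge3$ and let $L_V(\zeta)=I-\sum_{k=0}^KV_k^\top\zeta^k$. The class of stable, well-conditioned models is
\[
\cW=\big\{V\text{ acyclic}:\ \|L_V(\zeta)\|\le\kappa\text{ and }\|L_V(\zeta)^{-1}\|\le\kappa\text{ for all }|\zeta|\le1\big\},
\]
where $\|\cdot\|$ is the operator norm. Constants $c,C,C_0,C_1,\dots$ depend only on $K$ and $\kappa$. A constant $C_\gamma$ may also depend on a tolerance $\gamma\in(0,1/10]$.

\subsection{A Mixture over Trust Levels}\label{sec:mix}

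A \emph{calibration} is a matrix $Q\in[0,1]^{d\times d}$ computed from $P$. Its disagreement with a graph $A$ is
\[
\cH(A,Q)=\sum_{(i,j)\in A}\log\frac1{Q_{ij}}+\sum_{(i,j)\notin A}\log\frac1{1-Q_{ij}}.
\]
Partition the pairs into $G$ groups, for example by quantiles of $P$ or by communities. Let $\mathcal M$ contain every $Q$ that is a monotone function of $P_{ij}$, increasing or decreasing, on each group. It includes all grouped temperatures of~\cite{SZ}. Let $\mathcal Q$ be any nonempty finite list of further calibrations, such as per-edge networks applied to $P$. The \emph{oracle complexity} is
\begin{equation}\label{eq:Hstar}
\cH^\star(A)=\min\Big\{\log\binom{d^2}{|A|},\ \ \inf_{Q\in\mathcal M}\cH(A,Q)+2G\log(2d),\ \ \min_{Q\in\mathcal Q}\cH(A,Q)+\log|\mathcal Q|\Big\}.
\end{equation}

Define a sub-probability $\pi=(\pi_0+\pi_1+\pi_2)/3$ on graphs, with one component for each term.
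\begin{itemize}[nosep,leftmargin=*]
\item $\pi_0(A)=2^{-|A|-1}/\binom{d^2}{|A|}$ ignores the prior.
\item $\pi_1$ is the law of the following draw. In each group, rank the pairs by $P_{ij}$ in a direction chosen by a fair coin, and cut the ranks into blocks $\{1\},\{2,3\},\{4,\dots,7\},\dots$. Draw $k\ge0$ with probability $2^{-k-1}$, then a uniform vector of block counts with sum $k$, then a uniform subset of that size in each block. Infeasible counts are discarded.
\item $\pi_2(A)=|\mathcal Q|^{-1}\sum_{Q\in\mathcal Q}e^{-\cH(A,Q)}$.
\end{itemize}
A lag-resolved support $S$ with graph $A_S$ receives the weight and complexity
\[
w(S)=\pi(A_S)\,2^{-(K+1)|A_S|},\qquad h(S)=\log\frac1{w(S)}+|S|+1 .
\]
At most $2^{(K+1)|A|}$ supports have graph $A$, so $\sum_Sw(S)\le1$.

\subsection{Estimation via Clipped Comparisons}

For acyclic $V$ put $B_V=I-V_0^\top$ and $\Phi_V=B_V^{-1}[V_1^\top\cdots V_K^\top]$. We compare models through their reduced forms:
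\[
\rho(V,U)^2=\|B_V^\top B_V-B_U^\top B_U\|_F^2+\|\Phi_V-\Phi_U\|_F^2 .
\]

\textbf{Tournament.} For each $S$ with $C_0|S|\log(ed)\le T$, let $\cN_S$ be a maximal $\sqrt{h(S)/T}$-separated set, under $\rho$, of members of $\cW$ with support $S$. Let $\cN$ be the union of these finite sets, and write $h(V)=h(S)$ on $\cN_S$. For a small constant $\lambda$, set
\[
\mathsf T(V,U)=\sum_{t=1}^T\clip_{[-1,1]}\big(\lambda\|r_t(V)\|^2-\lambda\|r_t(U)\|^2\big).
\]
Say that $U$ \emph{defeats} $V$ if $\mathsf T(V,U)\ge C_1(h(U)-h(V))$. The estimator $\widehat W$ minimizes, over $V\in\cN$,
\[
\mathrm{rad}(V)=\max\{\rho(V,U):U\in\cN\text{ defeats }V\}.
\]

Two optional stages build on it; both are specified in App.~\ref{app:alg}. The \textbf{refinement} $\widehat W^\sharp$ runs the tournament on a fraction $\gamma$ of the data and then reweights nearby models sequentially. The \textbf{guard} $\widehat W^{\mathrm{safe}}$ returns a given baseline unless it is far from $\widehat W$. Both take the upper bound $s$ as an input. The tournament does not.

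\subsection{Theoretical Properties}

The proofs of the results below are given in Appendix~\ref{app:theory}.

\begin{assumption}[Regularity]\label{asm:reg}
(i) $W^\star\in\cW$. (ii) The $\epsilon_t$ are i.i.d., with independent coordinates of mean $0$, variance $1$ and fourth moment at most $\kappa$. (iii) $T\ge C_0s\log(ed)$.
\end{assumption}

\begin{assumption}[Orientation; used only for the exact constant]\label{asm:orient}
$T\ge C_\gamma s\log^3(dT)$, and every nonzero entry of $W_0^\star$ has absolute value at least $\underline w$, where $\underline w^4\ge C_\gamma s\log(dT)/T$. Lagged coefficients may be arbitrarily small.
\end{assumption}

\begin{theorem}[Oracle Inequality for Every Prior]\label{thm:oracle}
Under Assumption~\ref{asm:reg}, for every fixed $P$ and every $0<u\le T/C_0$, with probability at least $1-3e^{-u}$,
\[
\cE(\widehat W)\le C\,\frac{\cH^\star(A^\star)+s+u}{T}.
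\]
Moreover $\E\,\cE(\widehat W)\le C(\cH^\star(A^\star)+s)/T$.
\end{theorem}

By the first term of~\eqref{eq:Hstar}, even an adversarial prior leaves the no-prior rate intact.

\begin{theorem}[Oracle Inequality with the Exact Constant]\label{thm:sharp}
Under Assumptions~\ref{asm:reg} and~\ref{asm:orient}, for every fixed $P$,
\[
\E\,\cE(\widehat W^\sharp)\le\frac{(2+C\gamma)\,\cH^\star(A^\star)+C_\gamma s}{T}.
\]
\end{theorem}

\begin{definition}[Flip model and $\varepsilon$-safety, after~\cite{SZ}]
In the \emph{flip model} the entries $P_{ij}\in\{0,1\}$ are independent, and each equals $\mathbf 1\{(i,j)\in A^\star\}$ with probability $\acc\in[0,1]$. Probabilities and expectations then include $P$. An estimator is \emph{$\varepsilon$-safe} for a baseline if its expected excess risk exceeds that of the baseline by at most $\varepsilon$.
\end{definition}

\begin{theorem}[Lower Bound]\label{thm:lower}
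Let $K\ge1$, $s\le d^2/9$ and $T\ge C_\gamma s\log(ed)$. In the flip model, every estimator $V$, even one that knows $\acc$ and $s$, satisfies
\[
\sup_{W^\star}\E\,\cE(V)\ge\frac{\max\{(2-C\gamma)\psi-C_\gamma s,\ cs\}}{T}.
\]
The supremum is over $s$-sparse $W^\star\in\cW$ with $W_0^\star=0$ and Gaussian shocks.
\end{theorem}

\begin{corollary}[Minimax Value of an Imperfect Prior]\label{cor:minimax}
Consider the flip model with $K\ge1$ and $G\log(2d)\le s\le d^2/9$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item Over the models of Assumption~\ref{asm:reg}, the minimax excess risk has order $\psi/T$, uniformly in $\acc\in[0,1]$. It is attained by $\widehat W$.
\item Restrict to models whose nonzero instantaneous weights have absolute value at least $\underline w$. If
\[
\frac{vd^2}{s}\to\infty,\qquad\frac{T}{s\log^3(dT)}\to\infty,\qquad\frac{T\underline w^4}{s\log(dT)}\to\infty,
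\]
then the minimax excess risk is
\[
(2+o(1))\,\frac sT\,\log\frac{\acc(1-\acc)\,d^2}{s}.
\]
For fixed $\gamma$, $\widehat W^\sharp$ attains it within a factor $1+C\gamma+o(1)$ without knowing $\acc$.
\end{enumerate}
\end{corollary}

\noindent\textit{Reading.} A prior of fixed accuracy in $(0,1)$ does not change the worst-case risk to first order. An error rate of $(s/d^2)^{b}$, with $0<b<1$, removes a fraction $b$ of it. An error rate of $s/d^2$ already gives the rate of a known support.

\begin{theorem}[Pathwise Safety]\label{thm:safe}
Consider the flip model with unknown accuracy, under Assumption~\ref{asm:reg}, with $s\ge G\log(2d)$. Let $V$ be any estimator, which may use all the data and the prior. For $0<u\le T/C_0$, the guard with baseline $V$ and level $u$ satisfies, with probability at least $1-7e^{-u}$,
\[
\cE(\widehat W^{\mathrm{safe}})\le\min\Big\{\cE(V),\ C\,\frac{\psi+u}{T}\Big\}.
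\]
It is $\varepsilon$-safe for $V$ with $\varepsilon=Cde^{-u}$.
\end{theorem}

\noindent\textit{Comparison with~\eqref{eq:old}.} Take $V$ to be the no-prior fit and $u=s+k\log(dT)$ with $k\ge1$. For large $T$ this gives $\varepsilon\le Ce^{-s}T^{-k}$, in place of $(vd^2+\sqrt s\log d)/T$. Take instead $V$ to be PRCD-MAP at its learned trust. The guard then inherits, with high probability, any bound that PRCD-MAP satisfies, and it also has the rate $\psi/T$. When $vd^2/s\to\infty$, this total risk is of smaller order than the remainder of~\eqref{eq:old} alone. When $vd^2\lesssim s$, it can be of smaller order than the oracle term, as the next result shows.

\begin{proposition}[Reweighted Penalties Cannot Reach the Rate]\label{prop:floor}
Let $K\ge1$, $s\le d/2$ and $C\sqrt{\log(ed)/T}\le\lambda_1\le1$. Let $\ell_H$ be a Huber loss. There is an $s$-sparse Gaussian model in $\cW$ for which the following holds with probability at least $1-1/d$. For all weights $c_e\ge0.1$ and $\omega_e\ge0$ simultaneously, the acyclic minimizer of
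\[
\frac1T\sum_{t,j}\ell_H(r_{tj}(V))+\lambda_1\sum_ec_e|V_e|+\sum_e\omega_eV_e^2
\]
has excess risk $s\lambda_1^2/400$.
\end{proposition}

These objectives include PRCD-MAP with any prior and any per-edge trust.

\section{Conclusion and Limitations}

The worst-case value of an imperfect prior is set by the cross-entropy of its best calibration. In the flip model this gives the rate $\psi/T$ and the constant $2$. The rate can be had with a negligible safety constant.

\noindent\textbf{Limitations.}
(i)~The estimators search over nets and are not computationally efficient. We report no experiments, and prove no upper bound for the empirical Bayes rule of~\cite{SZ}.
(ii)~We use squared loss, independent shock coordinates and a known variance. The bound $\kappa$ takes the place of the mixing and eigenvalue conditions of~\cite{SZ}, and the tuning constants depend on it.
(iii)~The exact constant without Assumption~\ref{asm:orient} is open, and the guard preserves the rate but not the constant.
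(iv)~Pathwise safety is proved for the flip model. For arbitrary priors we have Theorems~\ref{thm:oracle} and~\ref{thm:sharp}.

\appendix

\section{Algorithm Details}\label{app:alg}

\paragraph{Refinement.} Given $s$ and $\gamma$, put
\[
\Lambda=\log(dT),\quad \delta^2=s/T,\quad r^2=C_2s\Lambda/(\gamma T),\quad g=\lceil C_2\Lambda\rceil,\quad \ell=\lceil g/\gamma\rceil .
\]
\begin{enumerate}[leftmargin=*]
\item Run the tournament on the first $\lceil\gamma T\rceil$ times to get $\widetilde W$. Fix a topological order of $\widetilde W_0$.
\item For each support $S$ compatible with this order with $|S|\le s$, and each integer $j\ge0$ with $2^j\delta\le2r$, consider
\[
\{V:\operatorname{supp}V\subset S,\ \|V-\widetilde W\|_F\le2^j\delta\}.
\]
Take a Frobenius $\delta$-net of this set with at most $(3\cdot2^j)^s$ points. Give each point mass $w(S)2^{-j-1}(3\cdot2^j)^{-s}$. The total mass is at most $1$; normalize it to a probability $p_1$. If there are no points, return $\widetilde W$.
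\item Cut the remaining times into as many consecutive rounds as possible, say $n$. Round $i$ consists of $g$ unused times followed by a set $I_i$ of $\ell$ times. Let $\overline W_i$ be the mean of $p_i$ and set
\[
\xi_i(V)=\sum_{t\in I_i}\big\langle(V-\overline W_i)^\top z_t,\ r_t(\overline W_i)\big\rangle,\qquad
p_{i+1}(V)=\frac{p_i(V)\,\{1+\phi(\xi_i(V))\}}{Z_i},
\]
where $\phi=\clip_{[-\gamma,\gamma]}$ and $Z_i$ normalizes.
\item Return $\widehat W^\sharp=n^{-1}\sum_{i=1}^n\overline W_i$. It respects the fixed order, so it is acyclic.
\end{enumerate}

\paragraph{Guard.} Given $s$, $u$ and a baseline $V$, let $\widehat m$ be the smaller of the number of ones and the number of zeros in $P$. Put
\[
\widehat r^{\,2}=C_3\{s\log(e+\widehat m/s)+u\}/T .
\]
Return $V$ if $\rho(V,\widehat W)\le C_4\widehat r$, and $\widehat W$ otherwise.

\section{Theoretical Analysis and Proofs}\label{app:theory}

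\subsection{Notation and Preliminaries}

Write $W=W^\star$, $\rho_V=\rho(V,W)$ and $\cH^\star=\cH^\star(A^\star)$. Let $y_t=(x_{t-1};\dots;x_{t-K})$, $\Gamma=\E z_tz_t^\top$ and $\|U\|_\Gamma^2=\tr(U^\top\Gamma U)$. Let $\cF_t$ be generated by the shocks up to time $t$. The constants in the sample-size and orientation conditions are chosen last.

By Cauchy's estimates, the coefficients of $L_W$ have norm at most $\kappa$. So $L_W$ is $C$-Lipschitz on $|\zeta|\le2$, and $\|L_W^{-1}\|\le2\kappa$ on a disc of radius $1+c$. Cauchy's estimates on that disc, and the spectral density $L_W^{-1}L_W^{-*}$, give a constant $\theta<1$ with
\begin{equation}\label{eq:ma}
z_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j},\qquad\|\Psi_j\|\le C\theta^j,\qquad\kappa^{-2}I\preceq\Gamma\preceq\kappa^2I .
\end{equation}
For $V\in\cW$, both $\rho_V^2$ and $\cE(V)$ are at most $Cd$.

Let $\epsilon$ be a finite or infinite vector of distinct shock coordinates. For a symmetric matrix $E$, a matrix $R$ and a vector $\mu$,
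\begin{equation}\label{eq:mom}
\Var(\epsilon^\top E\epsilon)\le\kappa\|E\|_F^2,\qquad\E\|\mu+R\epsilon\|^4\le C(\|\mu\|^2+\|R\|_F^2)^2 .
\end{equation}
Indeed, the variance equals $\sum_i(\E\epsilon_i^4-1)E_{ii}^2+2\sum_{i\ne j}E_{ij}^2$. The second bound follows with $E=R^\top R$.

\subsection{Supporting Lemmas}

\begin{lemma}[Cost of Learning the Calibration]\label{lem:code}
For every graph $A$, $\log(1/\pi(A))\le\cH^\star(A)+4|A|+2$. Hence the true support $S^\star$ satisfies $h(S^\star)\le\cH^\star+Cs\le Cs\log(ed)$.
\end{lemma}

\begin{proof}
The first and third terms of~\eqref{eq:Hstar} follow directly from $\pi_0$ and $\pi_2$. For the second, fix $Q\in\mathcal M$ with $\cH(A,Q)<\infty$ and let $k=|A|$. Rank each group in the direction that makes $Q$ nonincreasing. Block $b$ has size $n_b$, contains $k_b$ pairs of $A$, and has largest value $q_b$. Then
\[
\binom{n_b}{k_b}q_b^{k_b}\le2^{k_b}\frac{(n_bq_b/2)^{k_b}}{k_b!}\le2^{k_b}e^{n_bq_b/2}.
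\]
For the block starting at rank $2^j$, $j\ge1$, the product $n_bq_b$ is at most twice the sum of $Q$ over the ranks in $(2^{j-1},2^j]$. Therefore
\[
\tfrac12\sum_bn_bq_b\le\sum_{i,j}Q_{ij}\le k+\sum_{(i,j)\notin A}\log\frac1{1-Q_{ij}},
\]
and $\sum_b\log\binom{n_b}{k_b}\le\cH(A,Q)+(1+\log2)k$.

There are $N\le G\log_2(2d^2)$ blocks and at most $2^{N+k}$ count vectors. The directions, the size and the counts thus have probability at least $2^{-G-N-2k-1}$. Since $(G+N)\log2\le2G\log(2d)$, the claim follows.
\end{proof}

\begin{lemma}[Complexity in the Flip Model]\label{lem:flip}
If $s\ge G\log(2d)$, then $\E e^{\cH^\star}\le e^{\psi+8s}$. In particular $\E\cH^\star\le\psi+8s$.
\end{lemma}

\begin{proof}
Let $\eta=\min(\acc,1-\acc)$, so that $v\le\eta\le2v$. Let $F=\{P_{ij}=1\}$ if $\acc\ge1/2$, and let $F$ be the complement otherwise. Put $q=s/(2s+2\eta d^2)$. The matrix equal to $q$ on $F$ and $\eta q$ elsewhere lies in $\mathcal M$; call it $Q$.

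The counts $J=|A^\star\setminus F|$ and $J'=|F\setminus A^\star|$ are independent binomials with success probability $\eta$. Using $-\log(1-a)\le2a$ for $a\le1/2$,
\[
\cH(A^\star,Q)\le s\log(1/q)+J\log(1/\eta)+2qJ'+s,
\]
where the second term is zero if $\eta=0$. Now $\E e^{J\log(1/\eta)}\le2^s$ and $\E e^{2qJ'}\le e^{4q\eta d^2}\le e^{2s}$. Also $s\log(1/q)\le\psi+s\log4$. So $\E e^{\cH(A^\star,Q)}\le e^{\psi+6s}$, and $2G\log(2d)\le2s$ finishes the proof.
\end{proof}

\begin{lemma}[Geometry of the Excess Risk]\label{lem:geom}
Let $V$ be acyclic. Put $M=B_VB_W^{-1}$, $D_V=B_V(\Phi_W-\Phi_V)$ and $m_V=\|M\|_F^2-d$. Then $r_t(V)=M\epsilon_t+D_Vy_t$, $m_V\ge0$, and $\cE(V)=m_V+\E\|D_Vy_t\|^2$. Moreover:
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item If $V\in\cW$, or $\cE(V)\le1$, or $\rho_V\le c$, then $\|M\|\le C$, $m_V\asymp\|M^\top M-I\|_F^2$, and $\cE(V)\asymp m_V+\|D_V\|_F^2\asymp\rho_V^2$.
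\item If $V_0$ and $W_0$ share a topological order, then $\cE(V)=\|V-W\|_\Gamma^2$.
\item Suppose the nonzero entries of $W_0$ have absolute value at least $\underline w$. If $\cE(V)<(\underline w\wedge1)^4/6$, then every topological order of $V_0$ is one of $W_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identities follow from $x_t=\Phi_Wy_t+B_W^{-1}\epsilon_t$. Acyclicity gives $\det M=1$. So, with $\sigma_i$ the eigenvalues of $M^\top M$,
\begin{equation}\label{eq:det}
m_V=\sum_i(\sigma_i-1-\log\sigma_i)\ge0 .
\end{equation}

(a) We have $M^\top M-I=B_W^{-\top}(B_V^\top B_V-B_W^\top B_W)B_W^{-1}$. By this identity and~\eqref{eq:det}, each of the three conditions puts all $\sigma_i$ in $[c,C]$. There $\sigma-1-\log\sigma\asymp(\sigma-1)^2$. The singular values of $B_V=MB_W$ are then also bounded above and below, and~\eqref{eq:ma} gives the rest.

(b) Here $r_t(V)=\epsilon_t+(W-V)^\top z_t$, and the $j$th coordinate of the second term is independent of $\epsilon_{tj}$.

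(c) Fix an order of $V_0$. Let $\nu_j$ be the residual variance of $x_{tj}$ after linear projection on $y_t$ and the predecessors of $j$. These are the Cholesky pivots of $B_W^{-1}B_W^{-\top}$, so $\prod_j\nu_j=1$ and
\[
\cE(V)\ge\sum_j(\nu_j-1)=\sum_j(\nu_j-1-\log\nu_j).
\]
Suppose the order is not valid for $W_0$. Let $j$ be the first node with a true parent outside its set of predecessors. That set is closed under taking true parents. Among the parents of $j$ outside it, let $i$ be the last in a true topological order. No other parent of $j$ descends from $i$, so $\epsilon_{ti}$ enters $x_{tj}$ with coefficient $W_{0,ij}$. Both $\epsilon_{ti}$ and $\epsilon_{tj}$ are independent of the regressors. Hence $\nu_j\ge1+\underline w^2$. Since $a-\log(1+a)\ge(a\wedge1)^2/6$ for $a\ge0$, this contradicts the bound on $\cE(V)$.
\end{proof}

\begin{lemma}[Clipped Comparisons]\label{lem:test}
For a small enough constant $\lambda$, any $U,V\in\cW$ and any $u>0$, with probability at least $1-3e^{-u}$,
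\[
\mathsf T(V,U)\ge cT(\rho_V^2\wedge1)-C(T\rho_U^2+u).
\]
\end{lemma}

\begin{proof}
Let $e_{V,t}=m_V+\|D_Vy_t\|^2$ and $\Sigma_V=\sum_{t=1}^T(e_{V,t}\wedge1)$.

\emph{Step 1: A supermartingale.} Given $\cF_{t-1}$, the variable
\[
\|r_t(V)\|^2-\|\epsilon_t\|^2=\epsilon_t^\top(M^\top M-I)\epsilon_t+2\langle M\epsilon_t,D_Vy_t\rangle+\|D_Vy_t\|^2
\]
has mean $e_{V,t}$. Its variance is at most $Ce_{V,t}$, by~\eqref{eq:mom} and Lemma~\ref{lem:geom}(a), whatever the causal order of $V$. Put $a=\lambda e_{V,t}$ and $a'=\lambda e_{U,t}$. Then $X=\lambda\|r_t(V)\|^2-\lambda\|r_t(U)\|^2$ has conditional mean $a-a'$ and variance at most $C\lambda(a+a')$. We claim that
\[
\E[e^{-\clip_{[-1,1]}X}\mid\cF_{t-1}]\le\exp\{-c(a\wedge1)+C(a'\wedge1)\}.
\]
\begin{itemize}[nosep,leftmargin=*]
\item If $a'\ge1/8$, use that the left side is at most $e$.
\item If $a'<1/8$ and $a\le1/4$, use $e^{-\clip_{[-1,1]}X}\le1-X+X^2$. Since $(a-a')^2\le(a+a')/4$, the left side is at most $1-a/2+3a'/2$ for small $\lambda$.
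\item If $a'<1/8$ and $a>1/4$, the mean exceeds $a/2>1/8$. By Chebyshev's inequality, $X\le1/16$ has probability at most $C\lambda$. The left side is at most $e^{-1/16}+C\lambda\le e^{-c}$.
\end{itemize}
Iterating gives $\E\exp\{-\mathsf T(V,U)+c\Sigma_V-C\Sigma_U\}\le1$.

\emph{Step 2: Lower tail of $\Sigma_V$.} Given $\cF_{t-K-1}$, we have $y_t=\mu+R(\epsilon_{t-1};\dots;\epsilon_{t-K})$ with $\mu$ fixed. The matrix $R^{-1}$ is block triangular, built from the coefficients of $L_W$, so $\|R^{-1}\|\le C$. Hence the conditional mean of $e_{V,t}$ is at least $m_V+c\|D_V\|_F^2\ge c\rho_V^2$. By~\eqref{eq:mom}, its second moment is at most $C$ times its squared mean. The Paley--Zygmund inequality gives $e_{V,t}\ge c\rho_V^2$ with conditional probability at least $c$. So
\[
\E[e^{-(e_{V,t}\wedge1)}\mid\cF_{t-K-1}]\le e^{-c(\rho_V^2\wedge1)}.
\]
Iterate along each residue class modulo $K+1$ and combine the classes by H\"older's inequality. This yields $\E e^{-\Sigma_V/(K+1)}\le e^{-cT(\rho_V^2\wedge1)}$.

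\emph{Step 3: Upper tail of $\Sigma_U$.} By~\eqref{eq:ma}, $D_Uy_t=\sum_{j\ge1}H_j\epsilon_{t-j}$ with $\|H_j\|_F\le C\theta^j\rho_U$. By Cauchy--Schwarz,
\[
\|D_Uy_t\|^2\wedge1\le\sum_{j\ge1}f_j(\epsilon_{t-j}),\qquad f_j(\epsilon)=(C\theta^{-j}\|H_j\epsilon\|^2)\wedge1,\qquad\E f_j\le C\theta^j\rho_U^2 .
\]
Regroup the terms by shock. The variables $Y_i=\sum_{j\ge1:\,1\le i+j\le T}f_j(\epsilon_i)$, $i\in\mathbb Z$, are independent, and $\Sigma_U\le Tm_U+\sum_iY_i$. Choose $b>0$ with $e^b\theta<1$. Since $0\le f_j\le1$, telescoping gives
\[
e^{bY_i}-1\le\sum_{j\ge1:\,1\le i+j\le T}b\,e^{bj}f_j(\epsilon_i).
\]
Each $j$ occurs for exactly $T$ values of $i$. Therefore $\E e^{b\Sigma_U}\le e^{CT\rho_U^2}$.

Apply Markov's inequality to each of the three exponential bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle Inequality)}

\paragraph{Step 1: Counting net points.}
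Fix an admissible $S$, and write $k=|S|$ and $h=h(S)\ge k+1$. Models with support $S$ share an order. By Lemma~\ref{lem:geom}(a,b), $\rho$ is equivalent to the Frobenius distance among them. A volume argument gives, for $j\ge1$,
\[
\#\{V\in\cN_S:T\rho_V^2\le jh\}\le(Cj)^{k/2}.
\]
Fix a small constant $c'>0$. Summing over shells,
\[
\sum_{V\in\cN_S}e^{-c'T\rho_V^2}\le\sum_{j\ge1}(Cj)^{h/2}e^{-c'(j-1)h}\le e^{Ch}.
\]
Since $\rho_V^2\le Cd$ and $C_0k\log(ed)\le T$, we also have $|\cN_S|\le(Cd)^{k/2}(1+T/h)^{h/2}\le e^{c'T+Ch}$. As $\sum_Se^{-h(S)}\le1$, there is a constant $C'$ with
\begin{equation}\label{eq:kraft}
\sum_{V\in\cN}\exp\{-c'T(\rho_V^2\wedge1)-C'h(V)\}\le1 .
\end{equation}

\paragraph{Step 2: Only nearby models defeat the truth's net point.}
Let $h^\circ=h(S^\star)$ and choose $V^\circ\in\cN_{S^\star}$ with $T\rho_{V^\circ}^2\le h^\circ$. Apply Lemma~\ref{lem:test} to each pair $(V,V^\circ)$ at level $u+c'T(\rho_V^2\wedge1)+C'h(V)$. By~\eqref{eq:kraft}, with probability at least $1-3e^{-u}$,
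\[
\mathsf T(V,V^\circ)\ge cT(\rho_V^2\wedge1)-C_1h(V)-C(h^\circ+u)\quad\text{for all }V\in\cN .
\]
This fixes $C_1$. If $V$ defeats $V^\circ$, antisymmetry gives $\mathsf T(V,V^\circ)\le C_1h^\circ-C_1h(V)$. Hence $\rho_V^2\wedge1\le C(h^\circ+u)/T$. The right side is below $1$ for large $C_0$, by Lemma~\ref{lem:code}. So $\mathrm{rad}(V^\circ)^2\le C(h^\circ+u)/T$.

\paragraph{Step 3: Conclusion.}
One of $\widehat W$ and $V^\circ$ defeats the other. Thus
\[
\rho(\widehat W,V^\circ)\le\max\{\mathrm{rad}(\widehat W),\mathrm{rad}(V^\circ)\}=\mathrm{rad}(V^\circ).
\]
Lemmas~\ref{lem:code} and~\ref{lem:geom}(a) give the tail bound. Integrate it over $u\le T/C_0$. The argument in fact allows any $u\le cT$, with $c$ independent of $C_0$, so the integral extends to that range. The remaining event contributes at most $Cde^{-cT}\le C/T$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp} (Exact Constant)}

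\paragraph{Step 1: The starting weights.}
Let $\mathcal G$ be the event $\cE(\widetilde W)\le Cs\Lambda/(\gamma T)$. By Theorem~\ref{thm:oracle} with $u=\Lambda$, it has probability at least $1-3/(dT)$. The output is always within $2r$ of $\cW$, so its risk is at most $Cd$, and $\mathcal G^c$ contributes at most $C/T$.

On $\mathcal G$, Assumption~\ref{asm:orient} and Lemma~\ref{lem:geom}(c) show that the chosen order is valid for $W_0$. Lemma~\ref{lem:geom}(b) then gives $\|\widetilde W-W\|_F^2\le C\cE(\widetilde W)\le r^2$. Take the least $j\ge0$ with $2^j\delta\ge\|\widetilde W-W\|_F$. The net for $(S^\star,j)$ contains a point $V^\circ$ with $\|V^\circ-W\|_F\le\delta$ and
\[
\log\frac1{p_1(V^\circ)}\le\cH^\star+Cs\log\Big(e+\frac{T\cE(\widetilde W)}{s}\Big).
\]
Theorem~\ref{thm:oracle} gives $T\,\E\cE(\widetilde W)\le C(\cH^\star+s)/\gamma$. By Jensen's inequality,
\begin{equation}\label{eq:start}
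\E\,\mathbf 1_{\mathcal G}\log\frac1{p_1(V^\circ)}\le(1+\gamma)\cH^\star+C_\gamma s .
\end{equation}

\paragraph{Step 2: Moments within a round.}
Work on $\mathcal G$. Let $\E_i$ condition on all shocks before round $i$, so that $p_i$ is fixed. Put $\beta_i=\sum_{t\in I_i}\|\E_iz_t\|^2$. By~\eqref{eq:ma} and~\eqref{eq:mom}, the gap of length $g$ ensures $(\E\beta_i^2)^{1/2}\le Cd\theta^{2g}\le1$. It also ensures that the conditional covariance of $z_t$, $t\in I_i$, lies between $(1-\gamma)\Gamma$ and $\Gamma$. Define
\[
\langle U,U'\rangle_i=\E_i\sum_{t\in I_i}\langle U^\top z_t,U'^\top z_t\rangle .
\]
For any conditionally fixed $U$, using~\eqref{eq:mom} again,
\begin{equation}\label{eq:round}
\|U\|_i^2\ge(1-\gamma)\ell\|U\|_\Gamma^2,\qquad
\E_i\Big(\sum_{t\in I_i}\|U^\top z_t\|^2\Big)^2\le C\ell^2\|U\|_F^4(1+\beta_i)^2 .
\end{equation}

Take $V$ in the support of $p_i$. Put $U=V-\overline W_i$ and $\Delta_i=W-\overline W_i$; both have Frobenius norm at most $4r$. Then $\xi_i(V)=N+R$, where
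\[
N=\sum_{t\in I_i}\sum_j(U^\top z_t)_j\,\epsilon_{tj},\qquad R=\sum_{t\in I_i}\langle U^\top z_t,\Delta_i^\top z_t\rangle .
\]
Order the pairs $(t,j)$ by time and then by the causal order. The summands $d_k$ of $N$ are martingale differences, so $\E_iN=0$ and $\E_iN^2=\|U\|_i^2$. Also $\E_iR=\langle U,\Delta_i\rangle_i$.

The Burkholder--Rosenthal inequality~\cite{Bur} bounds $\E_iN^4$ by an absolute constant times $\E_i(\sum_k\E[d_k^2\mid\text{past}])^2+\sum_k\E_id_k^4$. With~\eqref{eq:round} and Cauchy--Schwarz, this gives
\[
\E_iN^4+\E_iR^2\le b_i:=C\ell^2r^4(1+\beta_i)^2 .
\]
Since $|\phi(N+R)-(N+R)|\le(|N|-\gamma/2)_++(|R|-\gamma/2)_+\le C_\gamma(N^4+R^2)$, we get
\begin{equation}\label{eq:cliperr}
\E_i|\phi(\xi_i(V))-\xi_i(V)|\le C_\gamma b_i .
\end{equation}

\paragraph{Step 3: Growth of the weight of $V^\circ$.}
The score $\xi_i$ is linear in $V-\overline W_i$, so $\sum_Vp_i(V)\xi_i(V)=0$. Hence $\E_i\log Z_i\le\E_i(Z_i-1)\le C_\gamma b_i$ by~\eqref{eq:cliperr}.

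For $|a|\le\gamma$ we have $\log(1+a)\ge a-(1+\gamma)a^2/2$. Also $\phi(N+R)^2\le(1+\gamma)N^2+C_\gamma R^2$. With $U=V^\circ-\overline W_i$, it follows that
\begin{align*}
\E_i\log\frac{p_{i+1}(V^\circ)}{p_i(V^\circ)}
&\ge\langle U,\Delta_i\rangle_i-\frac{(1+\gamma)^2}{2}\|U\|_i^2-C_\gamma b_i\\
&\ge\Big(\frac12-3\gamma\Big)\|\Delta_i\|_i^2-\|V^\circ-W\|_i^2-C_\gamma b_i .
\end{align*}
The second line uses $\langle U,\Delta_i\rangle_i-\frac12\|U\|_i^2=\frac12\|\Delta_i\|_i^2-\frac12\|V^\circ-W\|_i^2$. The leading coefficient $1/2$ depends on the shocks only through their variance.

\paragraph{Step 4: Final assembly.}
Sum over the rounds and use $p_{n+1}(V^\circ)\le1$. By~\eqref{eq:start} and~\eqref{eq:round},
\[
\Big(\frac12-3\gamma\Big)(1-\gamma)\,\ell\sum_{i=1}^n\E\,\mathbf 1_{\mathcal G}\|\Delta_i\|_\Gamma^2
\le(1+\gamma)\cH^\star+C_\gamma(s+T\delta^2+T\ell r^4).
\]
Here $T\delta^2=s$ and $T\ell r^4\le C_\gamma s^2\Lambda^3/T\le C_\gamma s$. Also $n\ell\ge(1-3\gamma)T$. On $\mathcal G$, Lemma~\ref{lem:geom}(b) and convexity give $\cE(\widehat W^\sharp)\le n^{-1}\sum_i\|\Delta_i\|_\Gamma^2$. The theorem follows.\hfill$\blacksquare$

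\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

\paragraph{Step 1: Reduction to cells.}
Take $\lfloor d/2\rfloor$ source nodes and as many target nodes. Form $s$ disjoint cells of source--target pairs, each of size $n=\lfloor\lfloor d/2\rfloor^2/s\rfloor\ge d^2/(18s)$. Each cell gets one lag-one edge with weight of absolute value $a$, and there are no other edges. Our choices of $a$ satisfy $sa^2\le Cs\log(ed)/T\le c\gamma^2$. So $W\in\cW$ and $\Gamma\succeq(1-\gamma)I$.

If $\cE(V)\le sa^2$, then~\eqref{eq:det} gives $B_V^\top B_V\succeq(1-\gamma)I$, and so $\cE(V)\ge(1-\gamma)^2\|\Phi_V-\Phi_W\|_F^2$. In all cases, therefore,
\begin{equation}\label{eq:cells}
\cE(V)\ge(1-\gamma)^2\sum_{b=1}^s\min\{\mathrm{err}_b^2,a^2\},
\end{equation}
where $\mathrm{err}_b$ is the Euclidean error of $\Phi_V$ on the lag-one entries of cell $b$.

Reveal the sources at time $-K$. The data then consist of $T'=T+K$ independent pairs (sources at $t-1$, targets at $t$), and one last source vector that carries no information. When bounding $\mathrm{err}_b$, also reveal the edges of all other cells.

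\paragraph{Step 2: The bound $cs/T$.}
Fix the locations, draw independent fair signs, and take $T'a^2=1/4$. The prior is independent of the signs. The two signs in a cell give laws at Kullback--Leibler divergence $2T'a^2=1/2$. By Pinsker's inequality, any test errs with probability at least $1/4$. So $\mathrm{err}_b\ge a$ with probability at least $1/4$, and~\eqref{eq:cells} gives the bound.

\paragraph{Step 3: The logarithmic bound.}
Let $\eta=\min(\acc,1-\acc)$. If $\eta n\le C_\gamma$, then $\psi\le C_\gamma s$ and there is nothing to prove. Otherwise put $\Lambda_0=\log(\eta n)$, so that $s\Lambda_0\ge\psi-Cs$. Place each edge uniformly and independently in its cell, with positive weight given by $T'a^2=2(1-2\gamma)\Lambda_0$.

Fix a cell, and reveal the value of $P$ at its true pair. Given $P$ and this value, the true pair is uniform among the $N$ pairs of the cell that have this value. Each other pair has it independently with probability at least $\eta$. By Chebyshev's inequality, $N\ge\eta n/2$ with probability at least $1-\gamma$.

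Let $\widehat\vartheta$ be the estimate on this cell. Let $\mathcal L$ be the list of pairs $e$ with $\|\widehat\vartheta-a\mathbf 1_e\|\le(1-\gamma)a$. Each of them has $\widehat\vartheta_e\ge\gamma a$, and $\|\widehat\vartheta\|\le2a$ if the list is nonempty. So $|\mathcal L|\le4/\gamma^2$.

Let $\mathbb P_e$ be the law of the data with the edge at $e$, and $\mathbb P_0$ the law with this edge deleted. Under $\mathbb P_e$,
\[
\log\frac{d\mathbb P_e}{d\mathbb P_0}=\sum_{t=1}^{T'}\big(a\,\zeta_t\zeta_t'+a^2\zeta_t^2/2\big)
\]
with independent standard normals $\zeta_t,\zeta_t'$. This has mean $(1-2\gamma)\Lambda_0$ and variance at most $4\Lambda_0$. As $\Lambda_0$ is large, it exceeds $(1-\gamma)\Lambda_0$ with probability at most $\gamma$. When $N\ge\eta n/2$, a change of measure gives
\[
\frac1N\sum_e\mathbb P_e(e\in\mathcal L)\le\gamma+\frac{e^{(1-\gamma)\Lambda_0}}{N}\,\E_0|\mathcal L|\le\gamma+\frac{8e^{-\gamma\Lambda_0}}{\gamma^2}\le2\gamma,
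\]
where the sum runs over the $N$ possible pairs. Hence $\mathrm{err}_b>(1-\gamma)a$ with probability at least $1-3\gamma$. By~\eqref{eq:cells}, the average risk is at least $(1-\gamma)^4(1-3\gamma)sa^2\ge(2-C\gamma)s\Lambda_0/T$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:minimax} (Minimax Value)}

Average Theorems~\ref{thm:oracle} and~\ref{thm:sharp} over $P$ with Lemma~\ref{lem:flip}. This gives the upper bounds $C\psi/T$ and $\{(2+C\gamma)\psi+C_\gamma s\}/T$.

For (a), apply Theorem~\ref{thm:lower} with a small fixed $\gamma$ and use $\max\{\psi-Cs,cs\}\ge c\psi$. For (b), the models of Theorem~\ref{thm:lower} have no instantaneous edges, so they lie in the restricted class. Every fixed $\gamma$ is eventually admissible, and $s=o(\psi)$. Let $\gamma\downarrow0$ after taking the limit.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:safe} (Pathwise Safety)}

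\paragraph{Step 1: The prior certifies its own accuracy.}
Let $\eta=\min(\acc,1-\acc)$. The numbers of ones and of zeros in $P$ are sums of independent Bernoulli variables. Both have mean at least $\eta d^2$, and one has mean at most $\eta d^2+s$. Such a sum $X$ with mean $\mu$ satisfies $\E e^{-X}\le e^{-\mu/2}$ and $\E e^X\le e^{2\mu}$. So, with probability at least $1-3e^{-u}$,
\[
\eta d^2\le2\widehat m+2u,\qquad\widehat m\le2\eta d^2+2s+u .
\]
For $a,b\ge0$ we have $s\log(e+(2a+b)/s)\le s\log(e+a/s)+s+b$. On this event, therefore, $s\log(e+\widehat m/s)+u\asymp\psi+u$.

By Lemma~\ref{lem:flip}, $\cH^\star\le\psi+8s+u$ with probability at least $1-e^{-u}$. Apply Theorem~\ref{thm:oracle} given $P$, and take $C_3$ large. With probability at least $1-7e^{-u}$,
\[
\max\{\cE(\widehat W),\rho_{\widehat W}^2\}\le\widehat r^{\,2}\le C(\psi+u)/T .
\]
Taking $C_0$ large makes $\widehat r$ smaller than any given constant.

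\paragraph{Step 2: The two decisions.}
Work on this event. If the guard returns $V$, then $\rho_V\le(C_4+1)\widehat r\le c$. By Lemma~\ref{lem:geom}(a), $\cE(V)\le C\widehat r^{\,2}$.

If it returns $\widehat W$, then $\rho_V\ge(C_4-1)\widehat r$. For large $C_4$, the same lemma gives
\[
\cE(V)\ge\min\{1,c(C_4-1)^2\widehat r^{\,2}\}\ge\widehat r^{\,2}\ge\cE(\widehat W).
\]
Both cases give the stated bound. Off the event, $\cE(\widehat W^{\mathrm{safe}})\le\cE(V)+\cE(\widehat W)\le\cE(V)+Cd$. This gives $\varepsilon=Cde^{-u}$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:floor} (Reweighted Penalties)}

Take $s$ vertex-disjoint lag-one edges of weight $a=\lambda_1/20$. At $V=0$, the partial derivative of the Huber term in an admissible coordinate $(k,i,j)$ is $-T^{-1}\sum_tx_{t-k,i}\,\ell_H'(x_{tj})$. Off the true edges the two factors are independent, so the mean is zero. On a true edge the mean has absolute value at most $a$, because $\ell_H'$ is $1$-Lipschitz.

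The summands are sub-exponential with bounded norm, and they are independent along residue classes modulo $K+2$. By Bernstein's inequality and a union bound, all these derivatives lie within $C'\sqrt{\log(ed)/T}$ of their means with probability at least $1-1/d$. For a large constant in the lower bound on $\lambda_1$, they are then all smaller than $0.1\lambda_1$ in absolute value.

By convexity, $0$ is the unique minimizer among all $V$ whose block $V_0$ has zero diagonal, whatever the weights. It is acyclic, and $\cE(0)=sa^2$.\hfill$\blacksquare$

\end{document}
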